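# The reach of a sufficient condition for self-concordance, with application to semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Hertog, Jarre, Roos and Terlaky obtained self-concordant barriers for geometric, entropy and $l_p$-programming by writing each problem with functions that are compatible with the logarithmic barrier of its linear constraints. We ask whether semidefinite programming can be treated in this way, if arbitrary extra variables and arbitrary compatible convex functions are admitted. For the positive semidefinite $n\times n$ matrices of trace one, no exact formulation exists when $n\ge3$. If eigenvalues down to $-\epsilon$ are tolerated, the least factor in the resulting iteration bound has order $\sqrt{\ln(1/\epsilon)}$ for $n=3$, but is at least a power of $1/\epsilon$ for each fixed $n\ge4$. Up to logarithmic factors, the exponent is at least $1-256/n$, while exponent $1$ is attainable for every convex body.

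*Keywords:* Interior-point method; Barrier function; Self-concordance; Compatibility; Semidefinite programming; Extended formulation

## 1. Introduction

A complexity bound for a barrier method depends on how the feasible set is described. Consider a convex program

$$(\mathcal{CP})\qquad \min\{c^{\mathrm T}z:\ f_j(z)\le0,\ j=1,\dots,M\},$$

in which the equality constraints have been eliminated and the first $N$ slacks $s_i=-f_i$ are affine. Den Hertog, Jarre, Roos and Terlaky [5] derived self-concordance of the logarithmic barrier from the condition

$$|\nabla^3f_j(z)[h,h,h]|\le\beta\,h^{\mathrm T}\nabla^2f_j(z)h\,\sqrt{\sum_{i=1}^N\frac{(\nabla s_i^{\mathrm T}h)^2}{s_i(z)^2}},\tag{1}$$

which is a form of the compatibility of Nesterov and Nemirovsky [11]. Under (1), a path-following method halves the duality gap in $O(\Gamma)$ Newton steps, where

$$\Gamma=(1+\tfrac13\beta)\sqrt M .$$

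Not every problem in [5] satisfies (1) as it stands. The $l_p$-problems do so only after new variables have been introduced. This raises the question of how far reformulation can carry the condition. We answer it for semidefinite programming, represented by

$$\Delta_n=\{Y=Y^{\mathrm T}\in\mathbb R^{n\times n}:\ Y\succeq0,\ \operatorname{tr}Y=1\}.$$

Let $\Gamma_n(\epsilon)$ be the infimum of $\Gamma$ over all formulations of $\Delta_n$ that may admit eigenvalues down to $-\epsilon$. The set $\Delta_2$ is a disc, so one quadratic constraint describes it exactly. We show that no exact formulation exists for $n\ge3$, and that for $0<\epsilon\le1/(2n)$,

$$c\sqrt{\ln(1/\epsilon)}\le\Gamma_3(\epsilon)\le C\sqrt{\ln(1/\epsilon)},\qquad \Gamma_n(\epsilon)\ge c_n\,\epsilon^{-1/22}\quad(n\ge4),$$

$$\frac{c\,\epsilon^{-1+256/n}}{n^5\ln(1/\epsilon)}\le\Gamma_n(\epsilon)\le\frac{Cn^5\ln(n/\epsilon)}{\epsilon}\quad(n\ge9).$$

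Here and below $c$ and $C$ denote positive absolute constants, and $c_n>0$ depends only on $n$. The last upper bound comes from a smoothing that applies to every convex body. Hence, as far as the exponent of $1/\epsilon$ is concerned, semidefinite constraints of large order are asymptotically the worst case for condition (1). This is so although $-\ln\det Y$ is a self-concordant barrier with parameter $n$. The lower bounds concern the guarantee $\Gamma$, not the number of steps a particular algorithm takes.

The closest earlier results restrict the cones from which a formulation is built. Fawzi [6] proved that the $3\times3$ semidefinite cone has no second-order cone lift. Averkov [1] extended this to products of small semidefinite cones, and Saunderson [13] to products of cones with short chains of faces. Approximate lifts by linear inequalities or small semidefinite blocks are bounded from below in [4,7,14]. Those bounds concern growing $n$ at moderate accuracy, whereas ours concern high accuracy. None of these results covers (1). A function satisfying (1) need not be algebraic, may depend on any number of variables, and may have an epigraph with arbitrarily long chains of faces. As in [9,16], we decompose the slack of a valid inequality into contributions of the constraints. The main new tool is a four-point inequality for these contributions.

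The article has three parts. Section 2 contains the definitions and the four-point inequality. Sections 3–6 treat general convex bodies and the semidefinite problems of order three, order four and large order. Section 7 discusses related smoothness conditions.

## 2. Some general properties of formulations

We begin by making precise which descriptions are admitted.

**Definition.** A *formulation* consists of a nonempty open convex set $\mathcal F^0\subset\mathbb R^d$ and convex $C^3$ functions $f_1,\dots,f_M:\mathcal F^0\to(-\infty,0)$, $M\ge1$, such that

- $\max_jf_j(z)\to0$ whenever $z$ tends to a boundary point of $\mathcal F^0$;
- the functions $s_i=-f_i$, $i\le N$, are affine, where $0\le N\le M$;
- (1) holds for all $j$, all $z\in\mathcal F^0$ and all $h\in\mathbb R^d$.

It is an *$\epsilon$-formulation of $\Delta_n$* if there is an affine map $Y$ into the symmetric matrices of trace one with $\Delta_n\subset\operatorname{cl}Y(\mathcal F^0)$ and $Y(z)\succeq-\epsilon I$ on $\mathcal F^0$. It is *exact* if $\epsilon=0$.

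The dimension $d$ is unrestricted, and (1) is required only at strictly feasible points. The computation in [5, Lemma 2], summed over $j$, shows that $\Phi=-\sum_j\ln(-f_j)$ is $(1+\frac13\beta)$-self-concordant. So $(1+\frac13\beta)^2\Phi$ is a self-concordant barrier with parameter $\Gamma^2$.

The lower bounds use only the condition

$$|\nabla^3f_j(z)[h,h,h]|\le\kappa\,h^{\mathrm T}\nabla^2f_j(z)h\,\max_{i\le N}\frac{|\nabla s_i^{\mathrm T}h|}{s_i(z)},\qquad\kappa\ge1,\tag{2}$$

where an empty maximum is zero. It follows from (1) with $\kappa=\max\{1,\beta\sqrt N\}$, and then

$$\kappa\le3\Gamma,\qquad M\le\Gamma^2.\tag{3}$$

Write $s=(s_1,\dots,s_N)$, and let

$$G_j(z,u)=-f_j(u)-\nabla f_j(u)^{\mathrm T}(z-u)$$

be the slack of $z$ in the $j$th constraint linearized at $u$. It is affine in $z$, and $G_j(z,u)\ge-f_j(z)>0$.

**Lemma 1** (four-point inequality). *Suppose that (2) holds. Let $\Lambda,R\ge1$, and let $z,z',u,u'\in\mathcal F^0$ satisfy*

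$$s(z)\le\Lambda s(z'),\qquad s(z)\le Rs(u'),\qquad s(u')\le Rs(z').$$

*Then, with $L=\ln(3\kappa R)$, for every $j$,*

$$G_j(z,u')\le160\,\kappa L\Lambda\,\big(G_j(z,u)+G_j(z',u)+G_j(z',u')\big).$$

**Proof.** We drop the subscript $j$ and put $D(y,x)=f(y)-f(x)-\nabla f(x)^{\mathrm T}(y-x)$. Then $G(y,x)=-f(y)+D(y,x)$, and both terms are nonnegative.

First consider $x,y\in\mathcal F^0$ with $s(y)\le\rho s(x)$, $\rho\ge1$. Let $\phi(t)=f(x+t(y-x))$ and $\tau=1/(4\kappa\rho)$. We have

$$D(y,x)=\int_0^1(1-t)\phi''\,dt,\qquad D(x,y)=\int_0^1t\phi''\,dt.$$

For $0\le t\le\tau$ the slacks at $x+t(y-x)$ are at least $\frac34s(x)$, and $|s_i(y)-s_i(x)|\le\rho s_i(x)$. Hence (2) gives $|\phi'''|\le\phi''/(3\tau)$ there. By Gronwall's inequality, $\max\phi''\le2\min\phi''$ on $[0,\tau]$. Therefore $D(y,x)\ge\frac38\tau\phi''(0)$ and $\tau\int_0^\tau\phi''\le4\int_0^\tau t\phi''$, which imply

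$$\phi''(0)\le16\kappa\rho\,D(y,x),\qquad\int_0^1(t+\tau)\phi''\,dt\le5D(x,y).\tag{4}$$

Since $\phi<0$, we also have

$$-\phi(\tau)\ge(1-\tau)\phi(0)+\tau\phi(1)-\phi(\tau)=(1-\tau)\int_0^\tau t\phi''+\tau\int_\tau^1(1-t)\phi''\ge\tfrac16\tau D(y,x).$$

The function $G(\cdot,u)$ is affine, positive and at least $-f$. It follows that

$$D(y,x)\le24\kappa\rho\,\big(G(x,u)+G(y,u)\big).\tag{5}$$

Now put $u_t=z'+t(u'-z')$, $\psi(t)=f(u_t)$ and $E(t)=D(z,u_t)$ for $0\le t\le1$. The hypotheses give $s(z)\le\rho_ts(u_t)$, where

$$\rho_t=\frac{\Lambda}{1-t+t/R}\ge1.$$

We have $E'(t)=-(u'-z')^{\mathrm T}\nabla^2f(u_t)(z-u_t)$. The Cauchy–Schwarz inequality and the first part of (4), with $x=u_t$ and $y=z$, yield

$$E'(t)^2\le16\kappa\rho_t\,\psi''(t)\,E(t).$$

Integrating the derivative of $\sqrt{E+\sigma}$ and letting $\sigma\downarrow0$, we get

$$\sqrt{E(1)}\le\sqrt{E(0)}+2\sqrt\kappa\int_0^1\sqrt{\rho_t\psi''}\,dt.$$

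Take $\tau=1/(4\kappa R)$. Splitting the interval at $\frac12$ shows that

$$\int_0^1\frac{\rho_t}{t+\tau}\,dt\le2\Lambda\ln(1+2\kappa R)+2\Lambda\ln(1+R)\le4\Lambda L.$$

The second part of (4), with $x=z'$ and $y=u'$, gives $\int_0^1(t+\tau)\psi''\le5D(z',u')$. Using Cauchy–Schwarz once more,

$$D(z,u')\le2D(z,z')+160\,\kappa L\Lambda\,D(z',u').$$

Add $-f(z)\le G(z,u)$, estimate $D(z,z')$ by (5) with $\rho=\Lambda$, and use $D(z',u')\le G(z',u')$. The lemma follows. □

To interpret the lemma, regard a small value of $G_j(z,u)$ as an incidence between a point and a supporting hyperplane. If the linear slacks of $z'$ dominate those of $z$, then three incidences force a fourth. The set $\Delta_n$ obeys no such rule. The point $vv^{\mathrm T}$ lies on the hyperplane $w^{\mathrm T}Yw=0$ when $v\perp w$, and the relations $v\perp w$, $v'\perp w$, $v'\perp w'$ do not imply $v\perp w'$.

We use central paths to exploit this difference. Take an $\epsilon$-formulation of $\Delta_n$, with $n\ge3$ and $0<\epsilon\le1/(2n)$. Intersect $\mathcal F^0$ with an open ball so large that every point of $\Delta_n$ remains within spectral distance $\epsilon/2$ of $Y(\mathcal F^0)$. This is possible by compactness, and it adds one quadratic constraint, which satisfies (2). In the proofs $M$ includes this constraint, which affects only the absolute constants. Put

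$$\eta=2n\epsilon,\qquad R=4M/\epsilon,\qquad L=\ln(3\kappa R)=\ln(12\kappa M/\epsilon).$$

A *mixture* is a finitely supported probability measure on the unit sphere $\mathbb S^{n-1}$. The value of a function at a mixture means its average. We write $p\perp q$ if the supports of $p$ and $q$ are orthogonal.

**Lemma 2.** *In this situation there are positive continuous functions $a_i(v)$, $i\le N$, and $\lambda_j(w)$, $S_j(v,w)$, $j\le M$, of $v,w\in\mathbb S^{n-1}$ with the following properties, where $S=\sum_jS_j$.*

(i) *$S(v,w)\ge\frac12(v^{\mathrm T}w)^2-\eta$.*

(ii) *Each $a_i$ and each $\lambda_j$ varies by a factor of at most $R$. In particular, the integer part of its binary logarithm takes at most $2L$ values.*

(iii) *Let $\Lambda,\Lambda'\ge1$, and let $p,p',q,q'$ be mixtures with $p\perp q$, $p'\perp q$, $p'\perp q'$ and $a_i(p)\le\Lambda a_i(p')$ for all $i$. For each $j$ with $\lambda_j(q')\le\Lambda'\lambda_j(q)$,*

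$$S_j(p,q')\le480\,\kappa L\Lambda\Lambda'\eta.$$

*If $\lambda_j(q')\le\Lambda'\lambda_j(q)$ for all $j$, then the same bound holds for $S(p,q')$.*

**Proof.** Put $\mu=\epsilon/(2M)$. The barrier $\Phi$ has a positive definite Hessian and tends to infinity at the boundary of the bounded set $\mathcal F^0$. So for every affine $\ell$ the function $\ell/\mu+\Phi$ has a unique minimizer $u$, which depends continuously on $\ell$. Its optimality condition gives

$$\sum_j\frac{\mu}{-f_j(u)}\,G_j(z,u)=\ell(z)-\ell(u)+\tfrac12\epsilon,\qquad z\in\mathcal F^0.\tag{6}$$

In particular, $\ell(u)\le\inf\ell+\frac12\epsilon$.

The matrix $W(z)=Y(z)+\epsilon I$ is positive semidefinite and has trace $1+n\epsilon$. Let $z(v)$ be the minimizer for $\ell=-v^{\mathrm T}Wv$, and $u(w)$ the minimizer for $\ell=w^{\mathrm T}Ww$. Define

$$a_i(v)=s_i(z(v)),\qquad\lambda_j(w)=\frac{\mu}{-f_j(u(w))},\qquad S_j(v,w)=\lambda_j(w)\,G_j(z(v),u(w)).$$

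By the choice of the ball, $v^{\mathrm T}W(z(v))v\ge1$ and $0\le w^{\mathrm T}W(u(w))w\le2\epsilon$. Write $W=W(z(v))$. Then (6) gives

$$w^{\mathrm T}Ww-\tfrac32\epsilon\le S(v,w)\le w^{\mathrm T}Ww+\tfrac12\epsilon.$$

The trace condition implies $x^{\mathrm T}Wx\le n\epsilon$ for unit vectors $x\perp v$. Hence

$$S(v,w)\le\eta\quad\text{if }v\perp w.\tag{7}$$

In general, write $w=tv+\sqrt{1-t^2}\,x$ with such an $x$. Then $t^2\le t^2v^{\mathrm T}Wv\le2w^{\mathrm T}Ww+2n\epsilon$, which proves (i).

For all the objectives used, the right-hand side of (6) is at most $2$. Thus

$$-f_j(z)\le R\,(-f_j(u))\tag{8}$$

for every $z\in\mathcal F^0$ and each of the minimizers $u$. This proves (ii), since $\log_2R+2\le2L$.

For (iii), let $z$ and $z'$ be the averages of $z(v)$ under $p$ and $p'$. By (8), Lemma 1 applies to $z,z',u(w),u(w')$ for all $w,w'$. Multiply its conclusion by $\lambda_j(w)\lambda_j(w')/\lambda_j(q)$, and average over $w$ under $q$ and $w'$ under $q'$. We obtain

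$$S_j(p,q')\le160\,\kappa L\Lambda\Lambda'\big(S_j(p,q)+S_j(p',q)+S_j(p',q')\big).$$

Both claims follow from (7), the second after summing over $j$. □

To find mixtures as in (iii), we compare orthogonal pairs with nearly orthogonal pairs. Let $\nu_t$ be the rotation-invariant probability measure on pairs of unit vectors with $x^{\mathrm T}y=t$. Let $|A|$ be the normalized measure of a subset $A$ of the sphere. The following estimate is standard.

**Lemma 3.** *For Borel sets $A,B$ we have $|\nu_t(A\times B)-\nu_0(A\times B)|\le\gamma\sqrt{|A||B|}$, where $\gamma=C\sqrt t$ on $\mathbb S^2$ for $0\le t\le1$, and $\gamma=2t$ on $\mathbb S^3$ for $0\le t\le\frac12$.*

**Proof.** The operators that average over $\{x:x^{\mathrm T}y=t\}$ are diagonal in the spherical harmonics, so it suffices to compare eigenvalues.

On $\mathbb S^2$ these are the Legendre polynomials $P_m(t)$. For $m\ge1$ and $|t|\le\frac12$, Bernstein's inequality [15, Theorem 7.3.3] gives $|P_m(t)|\le Cm^{-1/2}$. The identity $(1-t^2)P_m'=m(P_{m-1}-tP_m)$ then gives $|P_m'(t)|\le Cm^{1/2}$. Hence

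$$|P_m(t)-P_m(0)|\le C\min\{m^{-1/2},m^{1/2}t\}\le C\sqrt t.$$

For $t>\frac12$ use $|P_m|\le1$.

On $\mathbb S^3$ the eigenvalues are $\sin((m+1)\theta)/((m+1)\sin\theta)$, with $t=\cos\theta$. For $m\ge1$ and $|t|\le\frac12$, their derivatives in $t$ are at most $(1-t^2)^{-1}+\frac12|t|(1-t^2)^{-3/2}\le2$ in absolute value. □

## 3. The general convex problem

Every convex body has approximate formulations. They come from the familiar exponential smoothing of a maximum, whose third derivative satisfies the type of bound studied in [2]. The resulting function may be expensive to evaluate. By John's theorem, an affine change of coordinates places any convex body between the unit ball $B$ and $dB$.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a convex body with $B\subset K\subset dB$, and let $0<\epsilon\le\frac12$. There is a formulation with $K\subset\operatorname{cl}\mathcal F^0\subset(1+\epsilon)K$, $M=2d+1$ and $\Gamma\le Cd^{5/2}\epsilon^{-1}\ln(d/\epsilon)$. In particular, $\Gamma_n(\epsilon)\le Cn^5\epsilon^{-1}\ln(n/\epsilon)$.*

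**Proof.** Choose an $\epsilon/(4d)$-net $b_1,\dots,b_J$ in the polar body $K^\circ\subset B$, with $2\le J\le(12d/\epsilon)^d$. Use the $2d$ linear constraints $|z_i|<2d$ and the constraint

$$f(z)=\sum_{m=1}^J\exp\big(\alpha(b_m^{\mathrm T}z-1)\big)-J<0,\qquad\alpha=4\epsilon^{-1}\ln J.$$

These hold in the interior of $K$. Conversely, $f(z)<0$ implies $b_m^{\mathrm T}z<1+\frac14\epsilon$ for all $m$. The gauge $g=\max_{b\in K^\circ}b^{\mathrm T}z$ satisfies $\|z\|\le dg$. Therefore $g\le1+\frac14\epsilon+\frac14\epsilon g$, and so $g\le1+\epsilon$.

We have $|\nabla^3f(z)[h,h,h]|\le\alpha\|h\|\,h^{\mathrm T}\nabla^2f(z)h$, and the square root in (1) is at least $\|h\|/(2d)$. Thus (1) holds with $\beta=2d\alpha$.

For $\Delta_n$ we have $d<n^2$, and $(1+\epsilon)Y-\epsilon Y_0\succeq-\epsilon I$ for all $Y,Y_0\in\Delta_n$. □

## 4. The semidefinite problem of order three

For $n=3$ one can do exponentially better by combining two known ingredients. The first is the compatibility of the fractional-quadratic function with the semidefinite cone [11]. The second is the theorem of Ben-Tal and Nemirovski [3] that, for $0<\epsilon\le\frac12$, a system of $O(\ln(1/\epsilon))$ linear inequalities with extra variables projects onto a set between $\{(x,t)\in\mathbb R^2\times\mathbb R:\|x\|\le t\}$ and $\{(x,t):\|x\|\le(1+\epsilon)t\}$. The matching lower bound uses a colouring argument in the spirit of [1,6].

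**Theorem 2.** (a) *For $0<\epsilon\le\frac12$, the set $\Delta_3$ has an $\epsilon$-formulation with $\beta=3$, one nonlinear constraint and $O(\ln(1/\epsilon))$ linear constraints.*

(b) *For $n\ge3$ and $0<\epsilon\le1/(2n)$, every $\epsilon$-formulation of $\Delta_n$ satisfying (2) has*

$$M+\ln(n\kappa)\ge c\ln(1/\epsilon).$$

*Consequently, $\Delta_n$ has no exact formulation for $n\ge3$, and $\Gamma_3(\epsilon)$ has order $\sqrt{\ln(1/\epsilon)}$ as $\epsilon\to0$.*

**Proof.** (a) The symmetric $2\times2$ matrix with diagonal $\frac12(t\pm x_1)$ and off-diagonal entry $\frac12x_2$ has smallest eigenvalue $\frac12(t-\|x\|)$. Adding $t\le1$ to the system of [3], we get a polyhedron $\Pi$ with $O(\ln(1/\epsilon))$ inequalities and an affine map $X$ such that

$$\{X\succeq0:\operatorname{tr}X\le1\}\subset X(\Pi)\subset\{X\succeq-\tfrac12\epsilon I\}.$$

We pass to the affine hull of $\Pi$ and discard the inequalities that are constant there. For $\zeta\in\Pi$ and $y\in\mathbb R^2$, put $X=X(\zeta)$, $V=X+\epsilon I$ and

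$$Y=\begin{pmatrix}X&y\\y^{\mathrm T}&1-\operatorname{tr}X\end{pmatrix},\qquad f(\zeta,y)=y^{\mathrm T}V^{-1}y-(1-\operatorname{tr}X)-\epsilon.$$

The function $f$ is continuous on $\Pi\times\mathbb R^2$, and $f<0$ if and only if $Y+\epsilon I\succ0$. Hence $\mathcal F^0=\{(\zeta,y):\zeta\in\operatorname{int}\Pi,\ f<0\}$ has the required image and boundary behaviour.

Along a direction $(\dot\zeta,\dot y)$, with $\xi=V^{-1}(\dot y-\dot XV^{-1}y)$, differentiation gives

$$f''=2\xi^{\mathrm T}V\xi,\qquad f'''=-6\xi^{\mathrm T}\dot X\xi.\tag{9}$$

So $f$ is convex. If the square root in (1) is at most $1$, then $\zeta\pm\dot\zeta\in\Pi$. This gives $V\pm\dot X\succ0$, and hence $|f'''|\le3f''$. By homogeneity, (1) holds with $\beta=3$.

(b) Restrict the functions of Lemma 2 to a two-dimensional sphere. Divide the range of each $a_i$ and each $\lambda_j$ into eight intervals with endpoint ratio at most $R^{1/8}$. Colour $v$ by the intervals containing the numbers $a_i(v)$, and colour $w$ by those containing the numbers $\lambda_j(w)$. Each colouring has at most $8^M$ colours. Put $\alpha=\frac13\,8^{-M}$.

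Draw $(v',w)$ from $\nu_0$. With probability at least $\frac23$, the colour of $v'$ occupies more than a fraction $\alpha$ of the circle orthogonal to $w$. The same holds for the colour of $w$ on the circle orthogonal to $v'$. Fix a pair with both properties, and let $\omega$ be a unit vector orthogonal to $v'$ and $w$.

On either circle, the points $x$ with $|x^{\mathrm T}\omega|<\alpha$ form a fraction $\frac2\pi\arcsin\alpha\le\alpha$. So there are $v\perp w$ with the colour of $v'$, and $w'\perp v'$ with the colour of $w$, such that

$$|v^{\mathrm T}w'|=|v^{\mathrm T}\omega|\,|\omega^{\mathrm T}w'|\ge\alpha^2.$$

Apply Lemma 2 to the point masses at $v,v',w,w'$, with $\Lambda=\Lambda'=R^{1/8}$. It gives $\frac12\alpha^4\le481\kappa LR^{1/4}\eta$. Since $L\le4(3\kappa R)^{1/4}$, we obtain

$$\epsilon^{-1/2}\le C\,8^{4M}\sqrt M\,n\kappa^{5/4},$$

and (b) follows by taking logarithms.

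An exact formulation would satisfy (b) for all small $\epsilon$ with fixed $M$ and $\kappa$, which is impossible. The order of $\Gamma_3$ follows from (a), (b) and (3). □

## 5. The semidefinite problem of order four

The construction of Section 4 has no analogue in the next order. Two hyperplanes of $\mathbb R^4$ share a whole circle of unit vectors, and a mixture on that circle dominates a given point far more often than a single vector does.

**Theorem 3.** *For $n\ge4$ and $0<\epsilon\le1/(2n)$, every $\epsilon$-formulation of $\Delta_n$ satisfying (2) has*

$$\kappa M^{10}L^9\ge\frac{c}{n\epsilon},\qquad L=\ln(12\kappa M/\epsilon).$$

*Consequently, $\Gamma_n(\epsilon)\ge c_n\epsilon^{-1/22}$.*

**Proof.** Restrict the functions of Lemma 2 to $\mathbb S^3$. Put $\theta=1/(16ML)$ and $r=c_0(ML)^{-4}$, where $c_0$ is a small absolute constant. Draw $(v,w')$ from $\nu_r$, and then draw $w$ uniformly from the unit vectors orthogonal to $v$.

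We first treat the linear slacks. Let $\mathcal A$ be the event that, for some $i$,

$$a_i(v)>2\max\{a_i(x):x\in\mathbb S^3,\ x\perp w,\ x\perp w'\}.$$

Let $y$ be the normalized projection of $w'$ onto $w^\perp$. Condition on $w$ and on $w^{\mathrm T}w'$. By rotation invariance, $(v,y)$ then has law $\nu_{r'}$ on the two-dimensional sphere of $w^\perp$, where $r'=r(1-(w^{\mathrm T}w')^2)^{-1/2}$.

If $\mathcal A$ occurs for the index $i$, let $t$ be the largest power of two not exceeding $a_i(v)$. Then $(v,y)$ lies in the rectangle

$$\{v:a_i(v)\ge t\}\times\Big\{y:\max_{x\perp w,\,x\perp y}a_i(x)<t\Big\}.$$

There are at most $2ML$ such rectangles, and none contains an orthogonal pair. By Lemma 3, the conditional probability of $\mathcal A$ is at most $CML\sqrt{r'}$. The variable $w^{\mathrm T}w'$ is uniform on $[-\sqrt{1-r^2},\sqrt{1-r^2}]$, so the mean of $\sqrt{r'}$ is at most $2\sqrt r$. Hence $\mathbb P(\mathcal A)\le CML\sqrt r$. For small $c_0$, Markov's inequality shows that

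$$\mathbb P(\mathcal A\mid v,w')<\theta\tag{10}$$

with probability at least $\frac12$.

We next treat the multipliers. Call $(v,w')$ *poor* if, for some $j$,

$$\mathbb P\big(\lambda_j(w)\ge\tfrac12\lambda_j(w')\mid v,w'\big)\le\theta.$$

In that case, let $t$ be the largest power of two not exceeding $\lambda_j(w')$. Then $(v,w')\in A\times B$, where $B=\{\lambda_j\ge t\}$ and $A=\{v:\mathbb P(w\in B\mid v)\le\theta\}$. By construction $\nu_0(A\times B)\le\theta$, so Lemma 3 gives $\nu_r(A\times B)\le\theta+2r$. The probability of a poor pair is therefore at most $2ML(\theta+2r)\le\frac14$.

Fix a pair $(v,w')$ that satisfies (10) and is not poor. For every $j$ there is then a unit vector $w_j\perp v$ for which $\mathcal A$ fails and $\lambda_j(w')\le2\lambda_j(w_j)$. Choose a maximizer of each $a_i$ on the circle orthogonal to $w_j$ and $w'$, and let $p_j'$ be the uniform mixture of these $N$ points. (If $N=0$, take any point of the circle.) Then $a_i(v)\le2Ma_i(p_j')$ for all $i$.

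Lemma 2(iii), applied to $v,p_j',w_j,w'$, gives $S_j(v,w')\le1920\kappa LM\eta$. Summing over $j$ and using Lemma 2(i),

$$\tfrac12r^2\le1921\,\kappa LM^2\eta.$$

This is the first claim. By (3), it implies $\Gamma^{21}L^9\ge c/(n\epsilon)$. We may assume $\Gamma\le1/\epsilon$. Then $L\le C\ln(1/\epsilon)$, and the second claim follows. □

## 6. The semidefinite problem of large order

To approach the exponent of Theorem 1, we need Lemma 2(iii) with constant $\Lambda$ and $\Lambda'$. We start with a high-dimensional replacement for Lemma 3. It is a spherical version of Razborov's corruption lemma [12], and the conditioning in its proof goes back to that work. Blocks of small discrepancy are used for a similar purpose in [8], and rectangles on the sphere are studied in [10].

Let $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$ range over $(\mathbb S^3)^k$. Under $\mathbb P_0$, the pairs $(x_m,y_m)$ are independent with law $\nu_0$. For $1\le l\le k$, the measure $\mathbb P_l$ differs only in that $(x_l,y_l)$ has law $\nu_r$.

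**Lemma 4.** *If $0<16r\le e^{-6}$, then for all Borel sets $A,B\subset(\mathbb S^3)^k$,*

$$\mathbb P_0(A\times B)\le\frac4k\sum_{l=1}^k\mathbb P_l(A\times B)+(16r)^{k/4}.$$

**Proof.** Put $Q=1/(16r)$, and let $Tg(y)$ be the average of $g$ over the unit vectors orthogonal to $y\in\mathbb S^3$. For bounded Borel functions $g,h\ge0$ on $\mathbb S^3$ and $\sigma,t>0$, define

$$A_{\sigma t}=\{g>\sigma,\ QTh>t\},\qquad B_{\sigma t}=\{QTg>\sigma,\ h>t\}.$$

Both $|A_{\sigma t}|$ and $|B_{\sigma t}|$ integrate over $\sigma,t$ to $Q\,\mathbb E_{\nu_0}[g(x)h(y)]$. The indicator of $A_{\sigma t}\times B_{\sigma t}$ integrates to

$$\min\{g(x),QTg(y)\}\,\min\{h(y),QTh(x)\}\le g(x)h(y).$$

Lemma 3 compares $\nu_r$ and $\nu_0$ on this rectangle with error at most $r(|A_{\sigma t}|+|B_{\sigma t}|)$. Integration gives

$$\mathbb E_{\nu_r}[gh]\ge\mathbb E_{\nu_0}\big[gh\,\mathbf 1\{g(x)\le QTg(y),\ h(y)\le QTh(x)\}\big]-\tfrac18\mathbb E_{\nu_0}[gh],\tag{11}$$

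where $gh$ stands for $g(x)h(y)$.

Let $Z=\mathbb P_0(A\times B)$. We may assume $Z>Q^{-k/4}$. Let $\pi$ be $\mathbb P_0$ conditioned on $A\times B$. By integrating out the remaining variables, define

$$g_l=\mathbb P_0(x\in A\mid x_{\le l},y_{>l}),\quad0\le l\le k,$$

$$h_l=\mathbb P_0(y\in B\mid x_{<l},y_{\ge l}),\quad1\le l\le k+1.$$

Given $(x_{\le l},y_{\ge l})$, the variables $x_{>l}$ and $y_{<l}$ are independent, with the same laws under $\mathbb P_0$ and $\mathbb P_l$. So the conditional probability of $A\times B$ is $g_lh_l$ under both measures.

For fixed $(x_{<l},y_{>l})$, regard $g_l$ as a function of $x_l$ and $h_l$ as a function of $y_l$. Then $Tg_l(y_l)=g_{l-1}$ and $Th_l(x_l)=h_{l+1}$. Averaging (11), we find

$$\mathbb P_l(A\times B)\ge Z\big(\tfrac78-\pi(g_l>Qg_{l-1})-\pi(h_l>Qh_{l+1})\big).\tag{12}$$

Under $\pi$, almost surely all $g_l$ are positive and $g_k=1$. Put $\xi_l=g_l/g_{l-1}$. We have

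$$\mathbb E_\pi[1/\xi_l]\le Z^{-1}\mathbb E_0[g_{l-1}h_l]=1,\qquad\mathbb E_\pi\Big[\prod_l\xi_l\Big]=\mathbb E_\pi[1/g_0]\le1/Z.$$

Since $\max\{\ln t,0\}\le t/e$, the negative part of $\ln\xi_l$ has mean at most $1/e$. Jensen's inequality now yields

$$\sum_l\mathbb E_\pi\max\{\ln\xi_l,0\}\le\ln(1/Z)+k/e.$$

By Markov's inequality and $\ln Q\ge6$,

$$\frac1k\sum_l\pi(g_l>Qg_{l-1})\le\frac14+\frac1{6e}<\frac5{16}.$$

Interchanging $x$ and $y$ and reversing the order of the blocks gives the same bound for the $h_l$. The average of (12) over $l$ is therefore at least $Z/4$. □

The next lemma turns this estimate into a domination statement.

**Lemma 5.** *Let $L\ge1$, and let at most $M$ positive continuous functions on $\mathbb S^{4k}$ be given. Suppose that the integer part of the binary logarithm of each takes at most $2L$ values. Put*

$$r=\tfrac1{16}e^{-6}(10ML)^{-4/k},\qquad\delta=r/(k+1).$$

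*Call $\omega\in\mathbb S^{4k}$ good if there are mixtures $p$ on $\{v:|v^{\mathrm T}\omega|>\delta\}$ and $p'$ on $\omega^\perp$ such that $a(p)<64\,a(p')$ for each given function $a$. Then the good vectors have measure at least $\frac35$.*

**Proof.** Partition the sphere into finitely many semialgebraic cells on which each function varies by a factor of at most $\frac32$. For each function $a$, merge the cells that have the same value of $\lfloor\log_2\inf a\rfloor$. This gives a partition into at most $2L$ sets, on each of which $a$ varies by a factor of at most $3$. Let $A_1,\dots,A_J$, $J\le2ML$, be all the sets obtained. If $p(A_m)\le20p'(A_m)$ for all $m$, then $a(p)\le60\,a(p')$ for every $a$.

Let $\Omega$ be the set of $\omega$ for which no mixtures with the prescribed supports satisfy these $J$ inequalities. It suffices to show $|\Omega|\le\frac25$.

For $\omega\in\Omega$, the vectors $(p(A_m)-20p'(A_m))_m$ form a polytope that misses the nonpositive orthant. Separation and scaling give numbers $b_m(\omega)\ge0$ such that $\Psi(v,\omega)=\sum_mb_m(\omega)\mathbf 1_{A_m}(v)$ satisfies

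$$\Psi(v,\omega)\ge1\ \text{ if }|v^{\mathrm T}\omega|>\delta,\qquad\Psi(v,\omega)\le\tfrac1{20}\ \text{ if }v\perp\omega.$$

Replacing $b_m$ by $\min\{b_m,1\}$ preserves both properties. Put $b_m=0$ outside $\Omega$. The choice need depend only on which membership patterns in the $A_m$ occur in the two prescribed supports. So $\Omega$ and the $b_m$ can be taken semialgebraic, hence measurable.

Fix an orthogonal matrix $U$, and put

$$v(x)=\frac{U(x_1,\dots,x_k,1)}{\sqrt{k+1}},\qquad\omega(y)=\frac{U(y_1,\dots,y_k,-r)}{\sqrt{k+r^2}}.$$

Under $\mathbb P_0$ we have $|v^{\mathrm T}\omega|>\delta$. Under each $\mathbb P_l$, $l\ge1$, we have $v\perp\omega$. Apply Lemma 4 to the rectangles $\{v(x)\in A_m\}\times\{b_m(\omega(y))>t\}$, integrate over $0<t<1$, and sum over $m$. The result is

$$\mathbb P_0(\omega(y)\in\Omega)\le\mathbb E_0\Psi\le\tfrac4{20}+J(16r)^{k/4}\le\tfrac25.$$

Averaging over $U$ gives $|\Omega|\le\frac25$. □

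**Theorem 4.** *Let $k\ge1$, $n\ge8k+1$ and $0<\epsilon\le1/(2n)$. Every $\epsilon$-formulation of $\Delta_n$ satisfying (2) has*

$$\kappa L\,(ML)^{16/k}\ge\frac{c}{n^5\epsilon},\qquad L=\ln(12\kappa M/\epsilon).\tag{13}$$

*Consequently, for $n\ge9$ and $0<\epsilon\le1/(2n)$,*

$$\Gamma_n(\epsilon)\ge\frac{c\,\epsilon^{-1+256/n}}{n^5\ln(1/\epsilon)}.$$

**Proof.** Choose a uniformly random orthonormal system of $8k+1$ vectors in $\mathbb R^n$. Let $E$ be the span of the first $4k+1$ vectors, $F$ the span of the last $4k+1$, and $\omega$ the middle vector. Then

$$v^{\mathrm T}w=(v^{\mathrm T}\omega)(\omega^{\mathrm T}w),\qquad v\in E,\ w\in F.\tag{14}$$

Given $E$, the vector $\omega$ is uniform on its unit sphere, and likewise given $F$. By Lemma 5, $\omega$ is good for the functions $a_i$ on $E$ with probability at least $\frac35$. The same holds for the functions $\lambda_j$ on $F$. Both events are open, since the inequalities defining them are strict. Fix a system for which both occur.

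We obtain mixtures $p,p'$ in $E$ and $q',q$ in $F$ with

$$a_i(p)<64\,a_i(p'),\qquad\lambda_j(q')<64\,\lambda_j(q)\qquad\text{for all }i,j.$$

Here $p'$ and $q$ are orthogonal to $\omega$, while $p$ and $q'$ are supported on vectors $x$ with $|x^{\mathrm T}\omega|>\delta$. By (14), we have $p\perp q$, $p'\perp q$ and $p'\perp q'$. Lemma 2 therefore gives

$$\tfrac12\delta^4-\eta\le S(p,q')\le C\kappa L\eta.$$

Since $\delta^4\ge ck^{-4}(ML)^{-16/k}$, this proves (13).

For the second claim, take $k=\lfloor(n-1)/8\rfloor$. By (3) and (13),

$$\Gamma L\ge c\,n^{-5}\epsilon^{-k/(k+32)},$$

and $32/(k+32)\le256/n$. We may again assume $\Gamma\le1/\epsilon$, so that $L\le C\ln(1/\epsilon)$. □

If in addition $n\ge\ln(1/\epsilon)$, then $\epsilon^{256/n}\ge e^{-256}$. In that range Theorems 1 and 4 give

$$c\,n^{-6}\epsilon^{-1}\le\Gamma_n(\epsilon)\le C\,n^6\epsilon^{-1}.$$

## 7. Related smoothness conditions

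*Conditions that imply (1)*

For $C^3$ functions, the scaled Lipschitz condition and the condition of Monteiro and Adler imply (1); see [5, Section 7]. The lower bounds of Theorems 2–4 therefore apply to formulations built from functions of either kind.

*Bounded constants in (2)*

The calculations in [5] give (2) with $\kappa=3$ for the dual geometric programming objective, however many variables it involves, and for the final reformulations of the $l_p$-problems. When $\kappa$ and $n\ge8k+1$ are fixed, (13) forces $M\ge\epsilon^{-k/16+o(1)}$. At the other extreme, when $M$ and $n\ge4$ are fixed, Theorem 3 forces $\kappa\ge\epsilon^{-1+o(1)}$. Theorem 1 attains the latter bound with $M=O(n^2)$.

*Compatibility with the full barrier*

It is essential that only linear constraints enter the square root in (1). Let $Y_j$ be the leading $j\times j$ submatrix of $Y\succ0$, and put $f_j=-\det Y_j/\det Y_{j-1}$, with $\det Y_0=1$. These $n$ functions describe $\Delta_n$ exactly, and their logarithmic barrier is $-\ln\det Y$. By the calculation (9), they satisfy (1) with $\beta=3$ once the square root is replaced by the Hessian norm of this barrier. Thus compatibility used repeatedly, as in [11], reaches all semidefinite constraints, whereas compatibility with linear constraints alone describes $\Delta_n$ exactly only for $n\le2$.

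We have not determined the exact exponent of $\Gamma_n(\epsilon)$ for any fixed $n\ge4$, and the constants $22$ and $256$ have not been optimized. In particular, we do not know whether the exponent equals $1$ for some finite $n$.
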